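# Broadcast Faults Square the Number of Rounds That Uncoded Sign Methods Need for a Parallel Speedup in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with majority vote sends one bit per coordinate in each direction. Bernstein et al. (2019) proved that it tolerates a constant fraction of blindly corrupted votes. We show that this robustness does not extend to the returning broadcast. Consider smooth non-convex problems with additive, symmetric, unimodal noise, on which the fault-free method needs $K_*=L\Delta/\varepsilon^2$ rounds. Let each broadcast bit be flipped independently at each worker with probability $p\le 1/4$.

We study *uncoded* protocols, whose workers combine the received sign vectors linearly with common scalar coefficients. In polynomially large dimension, any such protocol that beats the sample complexity of one machine by more than a constant factor needs $\Omega(K_*+pK_*^2)$ rounds. This holds even if the server sees every stochastic gradient and every fault. Matching upper bounds determine the whole tradeoff between rounds and samples for this class.

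Majority vote itself, with preset schedules and no momentum, does worse. For fixed $p>0$ and a fixed number $M\ge2$ of workers, a given worker's model needs order $\varepsilon^{-6}$ samples in high dimension, against $\varepsilon^{-4}$ on one machine. Finally, given a shared random seed and the value of $p$, one extra bit per coordinate and a nonlinear update restore the fault-free rate in every dimension.

## 1 Introduction

In data-parallel training, each worker stores its own replica of the model. The replicas agree because every worker applies the same updates. In signSGD with majority vote, those updates are the sign vectors broadcast by a server, and the weights themselves are never transmitted.

Bernstein et al. (2019) list robustness to network faults among the aims of this algorithm. By their Theorem 2, a quarter of the workers may invert every vote at the cost of a constant factor. The theorem assumes that the broadcast arrives intact. A bad vote affects one shared step, which later steps can undo. A bad broadcast bit creates a difference between replicas, which later shared steps preserve. This raises three questions.

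- **Q1** How fast does majority vote converge when the broadcast is faulty?
- **Q2** Can better tuning, or a better server, recover the fault-free rate?
- **Q3** If not, what must change on the workers?

> **Algorithm 1.** Signum with majority vote (Bernstein et al., 2019), over a faulty broadcast. Setting $\beta=0$ gives signSGD. Replicas $x^m$ and momenta $v^m$ start at zero. In round $k$:
>
> 1. Worker $m$ computes a mini-batch gradient $\tilde g^m$ at $x^m$, sets $v^m\leftarrow(1-\beta)\tilde g^m+\beta v^m$, and sends $\operatorname{sign}(v^m)$.
> 2. The server broadcasts $s_k=\operatorname{sign}\big(\sum_{m=1}^M\operatorname{sign}(v^m)\big)$.
> 3. Worker $m$ receives $\zeta_k^m\odot s_k$. The entries of $\zeta_k^m$ are independent signs, equal to $-1$ with probability $p$.
> 4. Worker $m$ sets $x^m\leftarrow x^m-\eta_k(\zeta_k^m\odot s_k+\lambda_kx^m)$.

Our main result answers **Q2**. We allow an arbitrary server, an unlimited uplink and an arbitrary output. We retain only the sign broadcast and the linear way in which workers use it. In high dimension, such a protocol has two options up to constant factors. It can draw as many samples per worker as one machine would, or it can spend $K_*+pK_*^2$ rounds. A parallel speedup at the original number of rounds therefore requires $p=O(1/K_*)$. That is a *constant expected number of flips per weight over the whole run*.

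For **Q1**, we give a convex example on which signSGD with majority vote also loses a factor of order $pK_*$ in samples. For **Q3**, we give a coordinate-wise correction that needs no fault reports and no extra memory per weight on the workers.

## 2 Related Work

**Fault tolerance of majority vote:** the algorithm is due to Bernstein et al. (2018), and its analysis under blind adversaries to Bernstein et al. (2019). Akoun & Meyer (2022), Mengoli et al. (2025) and Paz et al. (2026) treat stronger adversaries. In these analyses all honest workers evaluate gradients at the same point. Our workers are all honest, and it is the common point that is lost.

**Unreliable downlinks:** Amiri et al. (2022) and Wei & Shen (2022) prove convergence guarantees for federated learning when the model is delivered over a noisy channel. Yu et al. (2019) analyse model averaging under packet loss, and observe experimentally that gradient averaging is more fragile. The accumulation of channel errors is also a classical feature of delta modulation. We know of no earlier lower bound on what this accumulation costs in optimisation.

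**Lower bounds:** we use the randomly rotated chains and soft projection of Carmon et al. (2020). Arjevani et al. (2023) hide each link of such a chain with highly skewed noise, which the symmetry assumption excludes. We use a different device that works with Gaussian noise. The closest lower bound is that of Tyurin (2025), who shows that the downlink limits scalability for zero-respecting methods with random sparsification. His links are slow but reliable, whereas ours deliver a full sign vector in every round, with errors.

**Synchronisation by periodic measurements:** our correction adapts the idea of a phase-locked loop. Periodic one-bit measurements appear in Boufounos (2012), and Lu & De Sa (2020) communicate weights modulo a constant in decentralised training. We draw the period at random, which gives a restoring force at every distance.

## 3 Theory

### 3.1 Assumptions

We work in the well-conditioned case of Bernstein et al. (2019), where smoothness and variance are spread evenly over the $d$ coordinates. Write $g=\nabla f$ and let $\|\cdot\|$ be the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. The value $\operatorname{sign}(0)$ is an independent fair coin. Throughout, $0\le p\le1/4$.

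**Assumption 1 (Lower bound).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Smooth).** The gradient $g$ is $L$-Lipschitz.

**Assumption 3 (Additive noise).** A query at $x$ returns $g(x)+\xi$, where $\xi$ is a fresh draw from a fixed distribution. Each coordinate of $\xi$ is unimodal, symmetric about zero, and has variance at most $\sigma^2/d$.

Unlike Bernstein et al., we take the noise law to be independent of $x$. This restricts our upper bounds. Our lower bounds use *Gaussian noise*, meaning $\xi\sim\mathcal N(0,\sigma^2I/d)$, so they also hold under their assumptions.

An output $\hat x$ has *accuracy* $\varepsilon$ if $\mathbb E\|g(\hat x)\|_1\le\varepsilon\sqrt d$. Put
$$K_*=\frac{L\Delta}{\varepsilon^2},\qquad N_*=\frac{\sigma^2L\Delta}{\varepsilon^4},\qquad \Lambda=1+pK_* .$$
Without faults, majority vote reaches this accuracy with $O(K_*)$ rounds and $O(N_*/M+K_*)$ samples per worker.

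**Definition 1 (Uncoded protocol).** All replicas start at $x_1^m=0$. In round $k=1,\dots,K$, each worker draws $n_k\ge1$ stochastic gradients at its replica $x_k^m$. The server then broadcasts some $s_k\in\{\pm1\}^d$, with faults as in Algorithm 1. The new replicas are
$$x_{k+1}^m=\sum_{j\le k}q_{k,j}\,\zeta_j^m\odot s_j ,$$
where the real coefficients $q_{k,j}$ are the same for all workers. The choices $n_k,s_k,q_{k,j}$ and the final output may be any randomised functions of all gradients and faults so far. The protocol uses $N$ *samples per worker* if always $\sum_kn_k\le N$. In particular $N\ge K$.

This covers Algorithm 1 with any momentum, and with adaptive learning rates, weight decay and batch sizes. It also covers any other aggregation rule, including error feedback, whose broadcast is a sign vector times a reliably delivered scalar. It excludes worker-specific messages, coordinate-specific step sizes, local gradient steps and nonlinear decoding.

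### 3.2 The Cost of a Parallel Speedup

All results are proved in Appendix A.

> **Theorem 1 (Lower bound for uncoded protocols).** Let $K_*\ge C$ and $d\ge CK_*^3\log(2MN)$. Suppose an uncoded protocol with $M$ workers, $K$ rounds and $N$ samples per worker has accuracy $\varepsilon$, under Gaussian noise, on every objective satisfying Assumptions 1 and 2. Then $K\ge cK_*$ and $N\ge cN_*/M$. Moreover,
> $$N\ge cN_*\qquad\text{or}\qquad K\ge c\,pK_*^2 .$$

> **Theorem 2 (Upper bounds).** Let Assumptions 1 to 3 hold and $K_*\ge1$. For every $d$ and $M$, the following uncoded protocols reach accuracy $\varepsilon$ with a suitable learning rate and batch size. Each outputs the replica of worker 1 at a uniformly random vote.
>
> | Protocol | Rounds | Samples per worker |
> |---|---|---|
> | (a) signSGD with majority vote | $O(\Lambda K_*)$ | $O(\Lambda N_*/M+\Lambda K_*)$ |
> | (b) the same, broadcasting each decision $O(\Lambda)$ times | $O(\Lambda K_*)$ | $O(N_*/M+\Lambda K_*)$ |
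> | (c) broadcasting the sign gradient of worker 1 | $O(K_*)$ | $O(N_*+K_*)$ |

**Remark 1:** since $N\ge K$, every protocol covered by Theorem 1 costs at least as much as (b) or (c) in both resources, up to constants. There is no intermediate tradeoff. A large constant speedup already needs as many rounds as the largest possible speedup.

**Remark 2:** Theorem 2 of Bernstein et al. (2019) uses $N=K^2$. When $\sigma^2=ML\Delta$ its two terms balance, and it gives accuracy $O(\sqrt{L\Delta/K})$. With the same budget and large $d$, broadcast faults force every uncoded protocol to have worst-case error
$$\Omega\Big(\sqrt{L\Delta/K}\,\min\{M,pK\}^{1/4}\Big).$$

### 3.3 Why Separated Replicas Cannot Cooperate

The difference between what two workers receive is $(\zeta_k^m-\zeta_k^{m'})\odot s_k$. Its entries are symmetric, so its law does not depend on $s_k$. The server cannot steer it. In high dimension these differences are almost orthogonal across rounds, so no choice of coefficients cancels them either. Whenever one replica is at distance $\ell$ from the origin, all the others are at distance at least $c\ell\sqrt{p/K}$ from it.

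Separation alone does not prevent cooperation, since gradients at distant points may still be useful. We therefore construct an objective with $T=\Theta(K_*)$ locks that must be opened in order. Each lock has a random key, and learning a key takes $\Omega(\sigma^2/\varepsilon^2)$ samples. These samples are available only where a projection of $x$ lies in a ball of radius $\Theta(\varepsilon/L)$, at distance $\Theta(\Delta/\varepsilon)$ from the origin. If $K\le cpK_*^2$, that ball never holds two replicas at once. At most one worker then contributes in each round.

### 3.4 Convergence of Majority Vote Itself

Protocol (c) escapes the extra rounds by favouring one worker. Algorithm 1 treats the workers symmetrically, so it cannot do this.

> **Theorem 3 (Lower bound for Algorithm 1).** Let $M\ge2$, $p>0$, $K_*\ge C$ and $d\ge C/p^2$. There is a convex objective satisfying Assumptions 1 and 2 with the following property. Run Algorithm 1 under Gaussian noise, with any schedules of learning rate, weight decay and batch size fixed in advance. Suppose that either
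>
> (i) $K\le c\,pK_*^2$, with any $\beta$; or
>
> (ii) $\beta=0$ and $N\le c\,pK_*N_*/M$.
>
> Then $\mathbb E\|g(x_k^m)\|_1>\varepsilon\sqrt d$ for every worker $m$ and every $k\le K+1$.

**Remark 1:** together with Theorem 1, this shows that both entries in row (a) are tight for a given worker's model, for $M\ge2$ and in high dimension.

**Remark 2:** the bound in (ii) is of order $p\sigma^2L^2\Delta^2/(M\varepsilon^6)$. Once $pK_*\gg M$, each voting worker needs far more than $N_*$ samples.

### 3.5 Restoring Robustness

An error-correcting block code evades Theorem 1 at constant overhead when $d\gtrsim\log(MK)$. The next result shows that a much smaller change is enough.

> **Algorithm 2.** Majority vote with a phase bit. The server keeps a reference model $z$, initially zero. Vector operations are coordinate-wise. Repeat:
>
> 1. Run one round of Algorithm 1 with $\beta=\lambda=0$ and learning rate $\eta$. If the decision is $s$, the server sets $z\leftarrow z-(1-2p)\eta s$.
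> 2. From a shared seed, draw independent $\omega\sim\mathrm{Gamma}(1/2,1)$ and $\vartheta\sim\mathrm{Unif}[0,2\pi)$.
> 3. The server broadcasts $b=\operatorname{sign}\sin(\omega z/\eta+\vartheta)$ over the same faulty links.
> 4. Worker $m$ receives $\hat b^m$ and sets $x^m\leftarrow x^m+\eta\,\hat b^m\odot\cos(\omega x^m/\eta+\vartheta)$.

> **Theorem 4 (A phase bit restores the rate).** Let Assumptions 1 to 3 hold, let $K_*\ge1$, and let the server know $p\le1/4$. For every $d$ and $M$, Algorithm 2 with a suitable learning rate and batch size reaches accuracy $\varepsilon$ in $O(K_*)$ broadcasts and $O(N_*/M+K_*)$ samples per worker. The output is as in Theorem 2.

## 4 Discussion and Conclusion

Majority vote compresses its two directions equally, but it does not protect them equally. A constant fraction of the votes may be blindly corrupted. On the broadcast, in high dimension, uncoded protocols can combine a speedup with the original round complexity only at fault rates $O(1/K_*)$. Neither tuning nor a different aggregation rule moves this threshold, while a nonlinear update on the workers removes it.

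We have not optimised the dimension in Theorem 1. The optimal tradeoff also remains open for linear workers that receive individual corrections or take local steps. Finally, Algorithm 2 uses a known, common fault rate, and it would be useful to handle links of unknown and unequal quality.

## A Proofs

We use the following standard facts.

- **F1** (Kashin, 1977). There is an absolute $\kappa\in(0,1]$ such that $\mathbb R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which $\|x\|_1\ge\kappa\sqrt d\,\|x\|$.
- **F2** (Hanson–Wright; Rudelson & Vershynin, 2013). Let $X$ have independent centred coordinates of sub-Gaussian norm $O(1)$, and let $B$ have $D$ orthonormal rows. Then $\|BX\|^2$ deviates from its mean by more than $t$ with probability at most $2e^{-c\min\{t^2/D,\,t\}}$.
- **F3** (Davidson & Szarek, 2001). A $D\times T$ matrix of independent $\mathcal N(0,1/D)$ entries, with $T\le D$, has all singular values within $\sqrt{T/D}+t$ of $1$, except with probability $2e^{-Dt^2/2}$.
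- **F4** (Spherical caps). If $u$ is uniform on the unit sphere of an $n$-dimensional subspace, then $\mathbb P[|\langle u,x\rangle|\ge1]\le2e^{-n/(2\|x\|^2)}$.
- **F5** (Wintner, 1938; Gauss' inequality). Sums of independent symmetric unimodal variables are symmetric unimodal. If such a variable $X$ has variance at most $\tau^2$, then $\mathbb P[|X|\le a]\ge a/(\sqrt3\tau)$ for $0<a\le2\tau/\sqrt3$, and $\mathbb P[|X|\le a]\ge1-4\tau^2/(9a^2)$ for larger $a$.

For the lower bounds, put $D=\lfloor d/6\rfloor\ge d/7$. Choose $D\times d$ matrices $A_1,A_2,A_3$ whose $3D$ rows are orthonormal and lie in the subspace of F1. Let $A$ be the matrix obtained by stacking them.

### A.1 Separation of the Replicas

> **Lemma 1.** Let each $s_j$ be chosen in any way before the faults of round $j$ are drawn. For $m\ne m'$ and $q\in\mathbb R^K$, consider the inequality
> $$\Big\|A_3\sum_{j\le K}q_j(\zeta_j^m-\zeta_j^{m'})\odot s_j\Big\|\ge\sqrt{pD}\,\|q\|.\tag{1}$$
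> (a) If $p^2D\ge C$, it holds with probability at least $0.99$ for any fixed $m,m',q$.
>
> (b) If $p^2D\ge C(K+\log M)$, then with probability at least $0.99$ it holds for all $m,m',q$ simultaneously.

*Proof.* Fix the pair, and let $E$ be the matrix with columns $(\zeta_j^m-\zeta_j^{m'})\odot s_j$. Given the past and $s_j$, the entries of column $j$ are independent and symmetric on $\{0,\pm2\}$, with variance $\nu=8p(1-p)\ge6p$. This law does not depend on the conditioning. Hence all entries of $E$ are independent.

For a fixed unit vector $q$, the coordinates of $Eq$ are independent and centred, with variance $\nu$ and sub-Gaussian norm $O(1)$. By F2,
$$\mathbb P\big[\,\big|\|A_3Eq\|^2-\nu D\big|>\nu D/4\,\big]\le2e^{-cp^2D}.$$
This proves (a).

For (b), take a union bound over all pairs and over a $1/4$-net of the unit sphere with at most $9^K$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $\|E^\top A_3^\top A_3E-\nu DI\|\le\nu D/2$, which implies (1). ∎

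A replica with coefficient vector $q$ satisfies
$$\|x^m\|\le\sqrt d\,\|q\|_1\le\sqrt{dK}\,\|q\|.\tag{2}$$
On the event in (b), any two replicas in the same round therefore satisfy
$$\|A_3(x^m-x^{m'})\|\ge\sqrt{p/(7K)}\;\|x^m\|.\tag{3}$$

### A.2 The Hard Objective

Fix smooth functions with the following properties.

- $W:\mathbb R\to\mathbb R$ has $W(0)=0$ and $-1\le W'\le0$. Also $W'=0$ on $[-1,1]\cup[6,\infty)$, and $W'=-1$ on $(-\infty,-2]\cup[2,5]$.
- $\psi:\mathbb R\to[0,1]$ is $0$ on $(-\infty,2]$ and $1$ on $[5,\infty)$.
- $\phi:\mathbb R\to\mathbb R$ has compact support, and $\phi(a)=a$ on $[-2,2]$.
- $\chi:\mathbb R^D\to[0,1]$ is radial, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$.
- $H(x)=\sqrt{1+\|x\|^2}$.
- $\Pi(x)=h_0(\|x\|)\,x/\|x\|$, where $h_0$ is concave, $h_0(t)=t$ on $[0,3]$, and $h_0=4$ on $[5,\infty)$.

The map $\Pi$ is $1$-Lipschitz, has norm at most $4$, and is the identity on the ball of radius $3$. All these functions have first and second derivatives bounded independently of the dimension.

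Take orthonormal $u_1,\dots,u_T\in\mathbb R^D$, *keys* $\theta_1,\dots,\theta_T\in\mathbb R^D$, and a fixed $w^*\in\mathbb R^D$ with $\|w^*\|=T$. Call the keys *regular* if $\Theta=[\theta_1\cdots\theta_T]$ has all singular values in $[3/4,2]$. Regular keys have norms in $[3/4,2]$ and mutual distances greater than $1$.

For a small constant $\delta$, let $R=\sqrt T/\delta^4$. For $v\in\mathbb R^D$ and $1\le t\le T$, set
$$a_t=\langle u_t,R\,\Pi(v/R)\rangle,\qquad \psi_t=\psi(a_t),\qquad\gamma_t=\psi_{t-1}(1-\psi_t),$$
with $\psi_0=1$ and $\psi_{T+1}=0$. Define $F(v,y,w)=G(a,y,w)+\frac{\delta^3}2\|v\|^2$ on $(\mathbb R^D)^3$, where
$$
\begin{aligned}
G={}&H(w-w^*)+\sum_tW(a_t)\\
&+\delta\Big[\tfrac12\|y\|^2-\chi(w-w^*)\langle\Theta\Pi(\gamma),\Pi(y)\rangle-\sum_t\psi_{t+1}\phi(a_t)\Big]\\
&-\delta^2\sum_t\chi(y-\theta_t)\phi(a_t).
\end{aligned}
$$
The last line contains the locks: it pushes $a_t$ forward when $y$ is near $\theta_t$. The inner product guides $y$ to the current key, but only when $w$ is near $w^*$.

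> **Lemma 2.** There is an absolute $C_0\ge1$ such that, for every sufficiently small absolute $\delta<1/3$ and all regular keys:
>
> (a) $\nabla F$ is $C_0$-Lipschitz, and $F(0)-\inf F\le C_0T$;
>
> (b) $\|\nabla F\|\ge\delta^3$ wherever $|a_T|<1$.

*Proof.* The implied constants in this proof do not depend on $\delta$, $T$ or $D$.

(a) Each $\gamma_t$ depends on at most two neighbouring coordinates of $a$. So $a\mapsto\gamma$ has bounded first and second derivatives as a map between Euclidean spaces. Since $\|\Theta\|\le2$, the term $\chi(w-w^*)\langle\Theta\Pi(\gamma),\Pi(y)\rangle$ has bounded value, gradient and Hessian.

The sums $\sum W(a_t)$ and $\sum\psi_{t+1}\phi(a_t)$ have banded Hessians with bounded entries. Near any point at most one lock is nonzero, because the keys are separated. Thus $\|\nabla^2G\|=O(1)$ and
$$\partial_{a_t}G=W'(a_t)+O(\delta),\qquad\|\nabla_aG\|=O(\sqrt T).\tag{4}$$
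The map $v\mapsto a$ is $1$-Lipschitz and has second derivative $O(1/R)$. The chain rule gives $\|\nabla^2F\|=O(1+\sqrt T/R)=O(1)$. Finally, $F(0)=H(w^*)\le1+T$, and $F\ge-O(T)$ since $W\ge-5$.

(b) Suppose that $\|\nabla F\|<\delta^3$ and $|a_T|<1$. By (4), $\delta^3\|v\|=O(\sqrt T)$, so $\|v\|<3R$ for small $\delta$. Hence $a_t=\langle u_t,v\rangle$ near this point, and
$$|\partial_{a_t}G+\delta^3a_t|<\delta^3\quad\text{for all }t.\tag{5}$$
By (4) and (5), no $a_t$ lies in $(-\infty,-2]\cup[2,5]$. Every index is therefore *low*, with $|a_t|<2$, or *high*, with $a_t>5$. In particular, all $\psi_t$ are locally constant and lie in $\{0,1\}$.

For a low index we have $W'(a_t)\le0$ and $\phi'(a_t)=1$, so (5) gives
$$\delta\psi_{t+1}+\delta^2\chi(y-\theta_t)<3\delta^3.\tag{6}$$
Thus a low index is never followed by a high one. Index $T$ is low. If $t$ is the first low index, then $\gamma$ is the $t$-th standard basis vector, and $\Theta\Pi(\gamma)=\theta_t$.

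Next, $\nabla_wF=\nabla H(w-w^*)+O(\delta)$. For small $\delta$ this forces $\|w-w^*\|<1/8$, so $\chi(w-w^*)=1$. Consequently
$$\nabla_yF=\delta\big(y-\Pi'(y)^\top\theta_t\big)+O(\delta^2),$$
where $\Pi'$ is the Jacobian. It follows that $\|y\|\le2+O(\delta)<3$. Then $\Pi'(y)=I$, and so $\|y-\theta_t\|=O(\delta)\le1/8$. Now $\chi(y-\theta_t)=1$, contradicting (6). ∎

**Truncations.** Say that a point *opens lock* $t$ if $\|y-\theta_t\|\le1/4$, and that it is *close* if $\|w-w^*\|<1/4$. Let $F_t$ be $F$ with $a_l$ replaced by $0$ for all $l\ge t$. It has three properties.

- **T1.** $F_t$ depends only on $u_1,\dots,u_{t-1}$ and $\theta_1,\dots,\theta_t$. Indeed, $\phi(0)=0$ removes the locks $l\ge t$, and $\Pi(\gamma)_l=0$ for $l>t$.
- **T2.** The key $\theta_t$ enters $F_t$ only through $\langle\theta_t,V_t\rangle$, where $V_t=-\delta\chi(w-w^*)\Pi(\gamma)_t\Pi(y)$ does not depend on the keys. The Jacobian of $V_t$ has norm $O(\delta)\le1$, and it vanishes at points that are not close.
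- **T3.** If, for every $l\ge t$, a point has $|a_l|<1$ and does not open lock $l$, then $F=F_t$ near that point. Indeed, $W(a_l)$, $\psi_l$ and $\chi(y-\theta_l)$ all vanish nearby for $l\ge t$.

**Scaling.** Fix $\delta$ small enough for Lemma 2 and T2, and put
$$\Gamma=\frac{3\varepsilon}{\kappa\delta^3},\qquad\rho=\frac{C_0\Gamma}L,\qquad T=\Big\lfloor\frac\Delta{C_0\rho\Gamma}\Big\rfloor,\qquad f(x)=\rho\Gamma\,F(Ax/\rho).$$
Define $f_t$ from $F_t$ in the same way. We apply the terms above to $x$ through $(v,y,w)=Ax/\rho$. Since $K_*\ge C$, we have $T\ge4$ and $cK_*\le T\le K_*$.

For regular keys, $f$ satisfies Assumptions 1 and 2. Its gradient lies in the subspace of F1, so
$$|a_T|<1\quad\Longrightarrow\quad\|g(x)\|_1\ge\kappa\sqrt d\,\Gamma\delta^3=3\varepsilon\sqrt d.\tag{7}$$

### A.3 Proof of Theorem 1

Draw $(u_t)$ as a uniformly random orthonormal frame, and draw the keys independently from $\mathcal N(0,I/D)$. By F3, the keys are regular with probability at least $0.99$.

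Alongside the true run we define a *staged run*, using the same noise, faults and protocol randomness. It begins in stage $1$. In stage $t$, all gradients are computed from $f_t$. The stage is completed at the end of the first round in which a newly formed replica opens lock $t$. The run stops after round $K$, or when stage $T$ is completed.

**Step 1: the two runs agree.** Call a replica formed in stage $t$ *lucky* if it has $|a_l|\ge1$ for some $l\ge t$, or if it opens some lock $l>t$.

By T1, the event that round $k$ belongs to stage $t$, and the replicas formed on that event, are determined by $u_{<t}$, $\theta_{\le t}$, the noise, the faults and the protocol randomness. Condition on these. Each $u_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Since $\|R\,\Pi(v/R)\|\le4R$, F4 gives
$$\mathbb P[|a_l|\ge1]\le2e^{-D/(64R^2)}.$$
Each $\theta_l$ with $l>t$ still has its prior law.

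A ball of radius $1/4$ in $\mathbb R^D$ has volume at most $(\pi e/(8D))^{D/2}$. An isotropic Gaussian with coordinate variance at least $1/(2D)$ has density at most $(D/\pi)^{D/2}$. Under any such Gaussian,
$$\text{every ball of radius }1/4\text{ has probability at most }(e/8)^{D/2}\le e^{-D/2}.\tag{8}$$

Now $R^2=O(T)$, and our assumption on $d$ gives $D\ge CT\log(2TMK)$. By a union bound, no replica is lucky with probability at least $0.99$. The staged run never uses $u_T$. So by F4 again, the probability that it ends without completing stage $T$ and outputs a point with $|a_T|\ge1$ is at most $0.01$.

Suppose that the keys are regular and no replica is lucky. The initial point has $a=0$ and opens no lock. Every later replica queried in stage $t$ was either formed in stage $t-1$, or formed in stage $t$ without opening lock $t$. In each case T3 applies. By induction on the rounds, the two runs agree for as long as the staged run lasts.

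**Step 2: each stage needs many samples at close replicas.** Call a sample *informative* if it is drawn at a close replica. Let $S=\lfloor\sigma^2/(7\Gamma^2)\rfloor$.

Condition on $u_{<t}$, $\theta_{<t}$ and the staged run up to the start of stage $t$. The key $\theta_t$ still has law $\mathcal N(0,I/D)$. By T2, a sample in this stage equals a known vector plus
$$B\theta_t+\mathcal N(0,\sigma^2I/d).$$
Here $B$ is determined by the query and the conditioning, $\|B\|\le\Gamma$, and $B=0$ unless the sample is informative.

Given $\theta_t$, let $Y_1,\dots,Y_S$ be independent draws from $\mathcal N(\theta_t,\sigma^2I/(d\Gamma^2))$. We can generate the $i$-th informative sample, with the correct conditional law, from
$$BY_i+\mathcal N\Big(0,\ \frac{\sigma^2}d\big(I-BB^\top/\Gamma^2\big)\Big).$$
Simulate the stage in this way without checking whether lock $t$ has opened. Stop after round $K$, or when more than $S$ informative samples would be needed. This produces at most $MK$ replicas, each a function of $Y_1,\dots,Y_S$ and of independent randomness. If the stage is completed with at most $S$ informative samples, one of these replicas opens lock $t$.

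The posterior of $\theta_t$ given $Y_1,\dots,Y_S$ is an isotropic Gaussian. Its inverse coordinate variance is
$$D+Sd\Gamma^2/\sigma^2\le D+d/7\le2D.$$
By (8), the stage is completed with at most $S$ informative samples with probability at most $MKe^{-D/2}$. Take a union bound over $t$. With probability at least $0.99$, every completed stage uses more than $\sigma^2/(7\Gamma^2)$ informative samples. On this event, completing all stages takes more than
$$N_0:=T\sigma^2/(7\Gamma^2)\ge cN_*$$
informative samples.

**Step 3: counting.** It suffices to show that the protocol fails in each of the following cases.

1. $K<T$. A round completes at most one stage, so stage $T$ is not completed.
2. $MN\le N_0$. There are too few samples to complete stage $T$.
3. $T\le K\le pT^2/7$ and $N\le N_0$.

In the third case $p\ge7/T$, so $(K+\log M)/p^2\le T^3+T^2\log M$. Lemma 1(b) therefore applies to the staged run, extended by arbitrary broadcasts if it stops early. A close replica has norm at least $\rho T/2$. If two replicas were close in the same round, (3) would give
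$$\frac\rho2>\|A_3(x^m-x^{m'})\|\ge\sqrt{\frac p{7K}}\cdot\frac{\rho T}2\ge\frac\rho2,$$
which is impossible. So there are at most $\sum_kn_k\le N_0$ informative samples, and again stage $T$ is not completed.

In each case, with probability at least $0.9$, the keys are regular, the two runs agree through round $K$, and the output has $|a_T|<1$. Hence there is a fixed frame and a fixed set of regular keys for which the true output has $|a_T|<1$ with probability at least $0.9$. By (7), $\mathbb E\|g(\hat x)\|_1\ge2.7\,\varepsilon\sqrt d$ on this objective. ∎

### A.4 Proof of Theorem 2

We first bound the progress of a vote taken at different points. The argument extends the vote analysis of Bernstein et al. (2019).

> **Lemma 3.** Let Assumptions 1 to 3 hold. Let $z_1=0$ and $z_{j+1}=z_j-hs_j/\sqrt d$, where $s_j$ is the majority vote of fresh mini-batch gradients of size $n$, taken at points $x_j^1,\dots,x_j^M$ determined by the past. Put $\mathcal E=\max_m\frac1J\sum_{j\le J}\mathbb E\|x_j^m-z_j\|$. Then
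> $$\frac1J\sum_{j\le J}\frac{\mathbb E\|g(x_j^1)\|_1}{\sqrt d}\le\frac{2\Delta}{hJ}+Lh+\frac{18\sigma}{\sqrt{Mn}}+121L\mathcal E .$$

*Proof.* Condition on the past and fix a coordinate $i$. Write $a=g_i(z_j)$, $e_m=g_i(x_j^m)-a$, $\bar e=\frac1M\sum_m|e_m|$ and $\tau=\sigma/\sqrt{dn}$. We claim that
$$\mathbb E[a\,s_{j,i}]\ge\tfrac12|a|-60\bar e-9\tau/\sqrt M.\tag{9}$$
If $|a|\le40\bar e+6\tau/\sqrt M$, this follows from $a\,s_{j,i}\ge-|a|$. Otherwise we may assume by symmetry that $a>40\bar e+6\tau/\sqrt M$.

Let $\Psi(t)=\mathbb E\operatorname{sign}(t+\bar\xi_i)$, where $\bar\xi$ is the mini-batch noise. By F5, $\Psi$ is odd, nondecreasing, and concave on $[0,\infty)$. Both cases of Gauss' inequality give $\Psi(a)^{-2}\le1+4\tau^2/a^2$. Moreover, for every $e$,
$$\Psi(a+e)\ge\Psi(a)\,(1-2|e|/a).$$
For $e\ge0$ this is monotonicity, and for $-a\le e<0$ it follows from concavity. For $e<-a$, use $\Psi(a+e)\ge-\Psi(|e|)\ge-\Psi(a)|e|/a$.

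The $M$ votes are thus independent signs whose average mean $\mu$ is at least $0.95\,\Psi(a)$. Their sum has variance at most $M(1-\mu^2)$. By Chebyshev's inequality, it is nonpositive with probability at most
$$\frac{\mu^{-2}-1}M\le\frac{0.11+4.5\,\tau^2/a^2}M<\frac14 .$$
This proves (9).

Sum (9) over the coordinates, using $\|g(x)-g(z)\|_1\le L\sqrt d\,\|x-z\|$:
$$\frac{\mathbb E\langle g(z_j),s_j\rangle}{\sqrt d}\ge\frac{\|g(z_j)\|_1}{2\sqrt d}-\frac{60L}M\sum_m\|x_j^m-z_j\|-\frac{9\sigma}{\sqrt{Mn}}.$$
Smoothness gives $f(z_{j+1})\le f(z_j)-h\langle g(z_j),s_j\rangle/\sqrt d+Lh^2/2$. Taking expectations and telescoping yields the stated bound for $z_j$, with $120$ in place of $121$. Passing from $z_j$ to $x_j^1$ adds at most $L\mathcal E$. ∎

It suffices to reach accuracy $O(\varepsilon)$, since we can then rescale $\varepsilon$ by a constant.

**Protocols (a) and (b).** Take $J$ votes with $n=\lceil\sigma^2/(M\varepsilon^2)\rceil$. Broadcast each decision $r$ times, and let workers subtract $\eta$ times each received vector. Set $h=(1-2p)r\eta\sqrt d$. Then $x_j^m-z_j$ is a martingale, and each broadcast adds $4p(1-p)\eta^2d$ to its expected squared norm. Hence $\mathcal E\le4h\sqrt{pJ/r}$, and Lemma 3 gives accuracy
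$$O\Big(\frac\Delta{hJ}+Lh\big(1+\sqrt{pJ/r}\big)+\varepsilon\Big).$$

For (a), take $r=1$, $J=\lceil\Lambda K_*\rceil$ and $h=\varepsilon/(L\Lambda)$. Since $pJ\le2\Lambda^2$, the accuracy is $O(\varepsilon)$. The costs are $K=J$ and $N=nJ$.

For (b), take $r=\lceil\Lambda\rceil$, $J=\lceil K_*\rceil$ and $h=\varepsilon/L$. Since $pJ\le2r$, the accuracy is again $O(\varepsilon)$. The costs are $K=rJ$ and $N\le nJ+K$, charging one unused sample to each repeated broadcast.

**Protocol (c).** Here $s=\operatorname{sign}(g+\bar\xi)$ with $g=g(x_k^1)$. Coordinate by coordinate, $\langle g,s\rangle\ge\|g\|_1-2\|\bar\xi\|_1$. Therefore
$$\mathbb E[f(x_{k+1}^1)-f(x_k^1)]\le-(1-2p)\eta\Big(\mathbb E\|g(x_k^1)\|_1-2\sigma\sqrt{d/n}\Big)+\tfrac12L\eta^2d.$$
Telescoping with $\eta=\varepsilon/(L\sqrt d)$, $n=\lceil\sigma^2/\varepsilon^2\rceil$ and $K=\lceil K_*\rceil$ gives accuracy $O(\varepsilon)$. ∎

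### A.5 Proof of Theorem 3

Keep $\Gamma,\rho,T,w^*$ from Section A.2, and let
$$f(x)=\rho\Gamma\,H(A_3x/\rho-w^*).$$
This function is convex, satisfies Assumptions 1 and 2, and has $\|g\|\le\Gamma$. At a point that is not close, $\|g\|\ge\Gamma/5$, so F1 and $\delta<1/3$ give $\|g\|_1\ge15\varepsilon\sqrt d$. It is thus enough to show that each replica is close with probability at most $0.51$.

Fix a round. Because the schedules are preset, its coefficient vector $q$ is deterministic.

Suppose first that $\sqrt{pD}\,\|q\|\ge\rho/2$. By Lemma 1(a), two given replicas are both close with probability at most $0.01$. The workers are exchangeable, so each is close with probability at most $0.505$.

Now suppose that $\sqrt{pD}\,\|q\|<\rho/2$. Under (i) we may assume $K\le pT^2/7$. Then (2) gives $\|x^m\|<\rho T/2$, and the replica is not close.

Under (ii), condition on the history before round $j$. The entry $s_{j,i}$ is a function of $M$ independent Gaussians, with means $g_i(x_j^m)$ and variance $\sigma^2/(dn_j)$, and of a tie-breaking coin. It would have mean zero if those means were zero. Pinsker's inequality therefore gives
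$$(\mathbb E s_{j,i})^2\le\frac{dn_j}{\sigma^2}\sum_mg_i(x_j^m)^2,\qquad\text{and so}\qquad\|\mathbb Es_j\|\le\frac{\Gamma\sqrt{Mdn_j}}\sigma .$$

Let $e=A_3^\top w^*/T$, a unit vector. The entries of $\zeta_j^m\odot s_j$ are conditionally independent, so $\langle e,\zeta_j^m\odot s_j\rangle$ has conditional variance at most $1$. Split $\langle e,x^m\rangle$ into a martingale and a sum of conditional means, and apply Cauchy–Schwarz to each part:
$$\mathbb E|\langle e,x^m\rangle|\le\|q\|\big(1+\Gamma\sqrt{MdN}/\sigma\big).$$
A close point has $\langle e,x\rangle\ge\rho T/2$. Since $pD\ge1$, Markov's inequality bounds the probability of being close by
$$\frac1T\Big(1+\frac\Gamma\sigma\sqrt{\frac{7MN}p}\Big).$$
This is at most $1/2$ when $MN\le pT^2\sigma^2/(112\,\Gamma^2)$, which follows from (ii) for small enough $c$. ∎

### A.6 Proof of Theorem 4

Fix a worker and a coordinate, and let $U=(x_i^m-z_i)/\eta$. Step 1 of Algorithm 2 changes $U$ to $U'$ by an increment of conditional mean zero and absolute value at most $2$. Step 4 changes $U'$ to $U''$ by an increment of absolute value at most $1$.

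For real $a,a'$ and a uniform phase $\vartheta$,
$$\mathbb E\big[\operatorname{sign}\sin(a+\vartheta)\,\cos(a'+\vartheta)\big]=-\tfrac2\pi\sin(a'-a).$$
The characteristic function of $\omega$ is $(1-\mathrm it)^{-1/2}$. Conditioning on the history through step 1, we obtain
$$\mathbb E[U''-U']=-\frac{2(1-2p)}\pi\,(1+U'^2)^{-1/4}\sin\big(\tfrac12\arctan U'\big).$$
This drift always points towards zero. For $|U'|\ge1$ its magnitude is at least $c|U'|^{-1/2}$.

For $|X|\le2$ we have $(U+X)^4\le U^4+4U^3X+C(U^2+1)$. Apply this to both steps, and condition on the history before step 1:
$$\mathbb E[U''^4]\le U^4-c\,\mathbb E|U'|^{5/2}+C(U^2+1)\le U^4-U^2+C'.$$
The last inequality holds for an absolute $C'$ because $|U'|\ge|U|-2$ and $5/2>2$.

Initially $U=0$. Summing over $J$ iterations gives $\frac1J\sum_{j\le J}\mathbb EU_j^2\le C'$. Sum over the coordinates and apply Jensen's inequality. With $h=(1-2p)\eta\sqrt d$, this yields
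$$\mathcal E\le\eta\sqrt{C'd}=O(h).$$

Finally, apply Lemma 3 with $h=\varepsilon/L$, $J=\lceil K_*\rceil$ and $n=\lceil\sigma^2/(M\varepsilon^2)\rceil$. The accuracy is $O(\varepsilon)$, using $2J$ broadcasts and $nJ=O(N_*/M+K_*)$ samples per worker. Rescaling $\varepsilon$ completes the proof. ∎
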